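# Limits of Perturbation Theory in Bayesian Rate Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the posterior variance of a log-rate can be known when Poisson events are driven by a martingale geometric Brownian motion with a large, known initial rate. Field theory expands this variance into a local term $\nu$, a shape correction of order $\nu^{3/2}$, and terms of order $\nu^2$. We prove two sharp limits, both at order $3/2$. First, we find the exact local asymptotic minimax error of the variance when the volatility is learned from the same spike train. For arbitrarily long recordings the relative error saturates at $\sqrt{\nu_0}$, where $\nu_0$ is the initial value of $\nu$. At early times this is twelve times the shape correction. Second, we fix the volatility and the recording time, and reweight the prior by any fixed density with a finite moment of order above one. The variance then changes by $o(\nu^{3/2})$ on time average, and we construct equivalent Gaussian priors showing that no better rate holds.

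---

An estimate of a fluctuating rate needs an error bar, and Bayesian field theory gives a systematic way to compute one [1]. For a geometric Brownian motion (GBM) observed through Poisson events, the leading term was obtained in the filtering setting by Mora and Nemenman [2].

Auconi, Codello, Burioni and Caldarelli [3] formally derived two further orders, conditioning on the whole record. Their leading correction depends on the shape of the maximum *a posteriori* (MAP) curve. They treat the volatility as known, on the grounds that a long recording determines it. They also argue that the shape correction survives smooth changes of the prior.

Volatility estimation is well understood under additive Gaussian noise. Gloter and Jacod [4] found the optimal rate and information, and Reiß [5] built efficient estimators from local Fourier modes. Gloter and Gobet [6] treated a diffusion seen through its local averages. For point processes, Stoltenberg, Mykland and Zhang [7] estimate quadratic covariations of a latent intensity, but we know of no efficiency bound. The merging of posteriors under absolutely continuous priors is classical [8], but comes without a rate.

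In this paper we determine how far the accuracy of Ref. [3] can be carried when the prior is not known exactly. We first prove the shape correction formula and compute its size. We then show that a spike train holds a bounded amount of information on the volatility, and find the exact error floor that results. Finally, we show that the shape correction is the last order shared by equivalent priors.

## The model and its small parameter

Let
$$r_u=r_0e^{X_u},\qquad X_u=\sigma W_u-\sigma^2u/2,\qquad s_u=\ln r_u,\tag{1}$$
where $W$ is a standard Brownian motion and $r_0$ is known. Given the rate, the spike train $D$ is a Poisson process on $[0,T]$, with counting measure $N$. The posterior is the prior reweighted by $\exp(\int s\,dN-\int r\,du)$. The MAP curve solves
$$(s^*)''=\sigma^2(e^{s^*}-N),\qquad s^*_0=\ln r_0,\qquad (s^*)'_T=-\sigma^2/2.\tag{2}$$

We write $\theta=\ln\sigma$. The perturbative limit is
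$$\varepsilon\equiv r_0^{-1/4}\to0,\qquad \nu_0\equiv\frac{\sigma}{2\sqrt{r_0}}=\frac{\sigma\varepsilon^2}{2}.$$
The recording time $T$ is finite and may depend on $\varepsilon$, with a limit $T_*\in(0,\infty]$. In particular, it may diverge at any speed.

Fix $0<t<T_*$. Our object is the posterior variance $v=v_t=\mathrm{Var}_\sigma(s_t\mid D)$. Following Ref. [3], set
$$\alpha=e^{s^*_t},\qquad \nu=\frac{\sigma}{2\sqrt\alpha},\qquad \tau=\frac1{\sigma\sqrt\alpha},\qquad f_u=e^{s^*_u}-\alpha .$$

## Size of the shape correction

The kernel of Ref. [3] is $-2\int GC$, an integral over fictitious time of the Langevin propagator $G$ and correlator $C$. The derivative of $C$ in that time is $-G$, so the kernel is minus the squared equal-time correlator. The shape correction is therefore
$$J[f]=-\nu^2\int_U e^{-2|u-t|/\tau}f_u\,du.\tag{3}$$
We integrate over a fixed window $U=[t-w,t+w]$, with $0<t-2w$ and $t+2w<T_*$. The choice of $w$ affects no power of $\varepsilon$.

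**Theorem 1.** *For every $p<\infty$ and $\eta>0$, under the joint law of rate and spikes,*
$$\|v-\nu-J[f]\|_{L^p}=O(\nu_0^{2-\eta}).$$
*Moreover, $J[f]/\nu^{3/2}$ converges in law to a centered Gaussian of standard deviation $1/12$.*

The proof is in Appendix A. The relative size $\sqrt\nu/12$ is the benchmark for what follows.

## A finite amount of information

The next bound is not asymptotic.

**Theorem 2.** *For all $r_0,\sigma,T$, the Fisher information of $D$ about $\theta$ satisfies*
$$I\le3\sigma\int_0^T\mathbb E\sqrt{r_u}\,du=\frac{24\sqrt{r_0}}{\sigma}\left(1-e^{-\sigma^2T/8}\right).\tag{4}$$

*Proof.* We let a path of volatility $\sigma'=\sigma e^\delta$ track $s$ by feedback. Set $s'=s+y$, where $y_0=0$ and
$$dy=(\sigma'-\sigma)\,dW-\tfrac12(\sigma'^2-\sigma^2)\,du-\sigma'\sqrt r\,y\,du.$$
Then $s'$ has the form (1) with volatility $\sigma'$ and with $W-\int\sqrt r\,y\,du$ in place of $W$.

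Adding an adapted drift $\xi$ to a Brownian motion gives a law of relative entropy at most $\frac12\mathbb E\int\xi^2$ with respect to Wiener measure (Föllmer's inequality; see [9]).

Compare the law of $(s',s,D)$ with a second law. In the second law, $s'$ has the $\sigma'$ prior, the conditional law of $s$ given $s'$ is unchanged, and $D$ is generated by $s'$. The chain rule and data processing give
$$\mathrm{KL}(P^D_\sigma\|P^D_{\sigma'})\le\mathbb E\int_0^Tr\left(\tfrac12y^2+e^y-1-y\right)du.$$

As $\delta\to0$, we have $y/\delta\to\zeta$, where $d\zeta=\sigma\,dW-\sigma^2du-\sigma\sqrt r\,\zeta\,du$. Dominated convergence applies, since $|y|$ is at most twice the supremum of its undamped version. On the left side we apply Fatou's lemma to $\Lambda-1-\ln\Lambda\ge0$, with $\Lambda$ the likelihood ratio. This gives $I\le2\,\mathbb E\int r\zeta^2du$.

By Itô's formula, the nonnegative process $\sqrt r\,\zeta^2$ starts at zero and has drift
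$$\sigma^2\sqrt r\,(1-\zeta-\zeta^2/8)-2\sigma r\zeta^2\le3\sigma^2\sqrt r-2\sigma r\zeta^2.$$
Take expectations and use $\mathbb E\sqrt{r_u}=\sqrt{r_0}\,e^{-\sigma^2u/8}$. ∎

By the van Trees inequality [10], no estimator is consistent on an interval of volatilities as $T\to\infty$ at fixed $r_0$. The physical reason is that a martingale GBM eventually dies out.

## The error floor

The exact asymptotic information is random. It equals $\varepsilon^{-2}\Gamma$, where
$$\Gamma=\frac\sigma2\int_0^{T_*}e^{X_u/2}\,du.\tag{5}$$
This is half the number of correlation times $1/(\sigma\sqrt{r_u})$ in the record.

An estimator $\hat v$ is any positive function of $D$, and may depend on $r_0$ and $T$. Examples are an expansion of any order with fitted volatility, exact sampling with fitted volatility, and the posterior variance under a hyperprior. Its target $v$ is computed with the true $\sigma$.

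**Theorem 3.** *Fix $\sigma_0=e^{\theta_0}$, and evaluate $\Gamma$ and $\nu_0$ at $\sigma_0$.*

*(a) The local minimax error is*
$$\lim_{H\to\infty}\liminf_{\varepsilon\to0}\ \inf_{\hat v}\ \sup_{|\theta-\theta_0|\le H\varepsilon}\varepsilon^{-2}\,\mathbb E_\theta\!\left[\ln^2\frac{\hat v}{v}\right]=\mathbb E\,\frac1\Gamma.\tag{6}$$
*The same holds with $\limsup$, and also for estimating $\theta$ with loss $(\hat\theta-\theta)^2$.*

*(b) There is an estimator, independent of $\sigma_0$ and $H$, for which $\varepsilon^{-1}\ln(\hat v/v)$ converges in law to $Z/\sqrt\Gamma$ whenever $\sigma\to\sigma_0$. Here $Z$ is a standard Gaussian independent of $\Gamma$.*

*(c) One has $\varepsilon^2\,\mathbb E[1/\Gamma]\ge\nu_0$, with equality exactly when $T_*=\infty$. In that case $\nu_0^{-1/2}\ln(\hat v/v)$ in (b) has the limiting density $(|x|+\frac12)e^{-2|x|}$.*

Parts (a) and (b) are proved in Appendices B and C.

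For (c) we use Dufresne's identity [11]. For $a,b>0$, it states that $\int_0^\infty e^{aW_u-bu}du$ has the law of $2/(a^2\mathcal G)$, where $\mathcal G$ is a unit-scale Gamma variable of shape $2b/a^2$. For $T_*=\infty$ this gives $\Gamma=4/(\sigma_0\mathcal G)$ in law, with shape 2. Hence $\mathbb E[1/\Gamma]=\sigma_0/2$. The variable $Z\sqrt{\mathcal G/2}$ has characteristic function $(1+k^2/4)^{-2}$, which yields the stated density. A finite $T_*$ makes $\Gamma$ strictly smaller.

The best root mean square relative error is thus at least $\sqrt{\nu_0}$. In comparison, Theorem 1 and $\mathbb Ee^{-X_t/2}=e^{3\sigma^2t/8}$ give the limiting law of $J[f]/\nu$ the root mean square $\sqrt{\nu_0}\,e^{3\sigma^2t/16}/12$. For an unlimited recording,
$$\frac{\text{error floor}}{\text{shape correction}}=12\,e^{-3\sigma^2t/16}.\tag{7}$$
The ratio is close to twelve for $\sigma^2t\ll1$, and exceeds one for all $\sigma^2t\le13$.

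The lower bound is proved for clipped estimators, so it is not caused by rare large errors. No estimator achieves $\hat v-v=o(\nu^{3/2})$ in probability, locally uniformly in $\sigma$.

## Changing the prior

Now let $\sigma$ be known, and take $T=1$ as the unit of time. Let $Q$ be a prior for $X$ with density $L$ relative to the prior (1), where $L$ does not depend on $r_0$. Write $m_t$ and $m^Q_t$ for the two posterior means of $s_t$, and $v_t^Q$ for the posterior variance under $Q$. The data are generated under $Q$.

**Theorem 4.** *(a) If $\mathbb EL^p<\infty$ for some $p>1$, then in probability*
$$\int_0^1|m_t^Q-m_t|\,dt=o(\nu_0),\qquad\int_0^1|v^Q_t-v_t|\,dt=o(\nu_0^{3/2}).\tag{8}$$

*(b) For every positive function $\Delta(\varepsilon)\to0$ there is an equivalent Gaussian prior $Q$, with $\mathbb EL^2<\infty$, such that*
$$\int_0^1|v^Q_t-v_t|\,dt\ge\Delta(\varepsilon)\,\nu_0^{3/2}$$
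*with probability tending to one along a sequence $\varepsilon\to0$.*

The proof is in Appendix D. Part (a) requires no smoothness, Gaussianity or Markov property. For example, it covers every bounded adapted drift. Part (b) shows that the remainder cannot be improved by any factor tending to zero.

## Discussion

Both limits occur at the order of the shape correction. With known volatility, that correction is shared on time average by a large class of priors, and no later order is. With unknown volatility, the variance has an irreducible error of the same order. The $\nu^2$ terms of Ref. [3] therefore improve the absolute error bar only if the prior is known more precisely than the spike train can reveal it.

The floor acts as a common factor at all times. By Eq. (A.8), ratios of variances at different times can still be estimated with relative error $O(\nu_0^{1-\eta})$ in probability. The widening of the error tube at peaks, predicted in Ref. [3], remains observable.

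The saturation as $T\to\infty$ relies on the martingale drift, but the floor also matters for a rate that has not decayed. On a path that stays near $r_0$, Theorem 3(b) gives the relative error $2\sqrt{\nu_0/(\sigma^2T)}$. This falls below the shape correction only when $\sigma^2T>576$.

## Appendix A: The local expansion

Fix $T_0$ with $t+2w\le T_0\le T$. Suprema are over $[0,T_0]$ unless indicated.

We write $A\prec\varepsilon^n$, or $A=O_\prec(\varepsilon^n)$, if $\|A\|_{L^p}=O(\varepsilon^{n-\eta})$ for all $p<\infty$ and $\eta>0$. Such bounds are uniform in $T$ and locally uniform in $\sigma$ and $t$. They are preserved by products, conditional expectations and maxima over polynomially many terms. We call $A$ *negligible* if $A\prec\varepsilon^n$ for every $n$. Note that $e^{\sup|X|}\prec1$.

**Concentration.** Divide $[0,T_0]$ into bins of length between $\varepsilon^2$ and $2\varepsilon^2$. On each bin set $\ell_u=\ln[(1+N(\text{bin}))/|\text{bin}|]$.

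If $n$ is Poisson with mean $\mu$, then $R=(1+n)/\mu$ satisfies
$$\|R-1\|_{L^p}\le C_p(\mu^{-1/2}+\mu^{-1}),\qquad \|1/R\|_{L^p}\le C_p.$$
Together with the moments of the Brownian Hölder norms, this gives $\sup|s-\ell|\prec\varepsilon$ and $e^{\sup|s-\ell|}\prec1$.

Since $\ell$ is a function of $D$, conditioning yields $\sup|m-\ell|\prec\varepsilon$. Using also Jensen's inequality, we get
$$\sup_{u,u'}\frac{|s_u-m_{u'}|}{\varepsilon+|u-u'|^{1/2}}\prec1,\qquad e^{\sup|m-\ln r_0|}\prec1.\tag{A.1}$$
Let $\rho_u=\mathbb E[r_u\mid D]$ and $c=\ln\rho-m$. Then $0\le c\le\mathbb E[e^{s-m}-1-(s-m)\mid D]$, so
$$\bar c\equiv\sup c\prec\varepsilon^2,\qquad e^{\bar c}\prec1.\tag{A.2}$$

**Mean and MAP curve.** For $g\in H^1$ with $g_0=0$, a Cameron–Martin shift gives
$$\mathbb E[\partial_g\Phi\mid D]=\mathbb E[\Phi\,\Xi_g\mid D],\qquad\Xi_g=\frac1\sigma\int g'\,dW+\int g\,(r\,du-dN).\tag{A.3}$$
Taking $\Phi=1$ shows that $m''=\sigma^2(\rho-N)$, with the boundary conditions of Eq. (2). Thus $d=s^*-m$ solves
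$$d''=\sigma^2e^m(e^d-e^c),\qquad d_0=d'_T=0.$$
At a negative minimum on $[0,T]$ we would have $d'=0$ and $d''<0$, which is impossible. Hence $d\ge0$.

For an upper bound we use a Keller–Osserman barrier. Put $\lambda=\sigma^2\inf e^m$ and
$$y_u=\frac6\lambda\left[(2w+u-t)^{-2}+(2w-u+t)^{-2}\right].$$
Then $y''\le\lambda y^2$, so $[\ln(1+y)]''\le\lambda y$. The function $d-\bar c-\ln(1+y)$ tends to $-\infty$ at $t\pm2w$. At a positive maximum we would have $d''>\lambda y$, a contradiction. Therefore $1\le e^d\le e^{\bar c}(1+y)$, and
$$\sup_U|s^*-m|\prec\varepsilon^2,\qquad\sup_Ue^{|s^*-m|}\prec1.\tag{A.4}$$
In particular $(\varepsilon^4\alpha)^{\pm1}\prec1$, and $e^{-w/\tau}$ is negligible.

**Two bounds on the variance.** Define $\mathcal A_\rho(g)=\int(g'^2/\sigma^2+\rho g^2)\,du$. Equation (A.3) gives $\mathrm{Cov}(s_t,\Xi_g\mid D)=g_t$ and $\mathrm{Var}(\Xi_g\mid D)=\mathcal A_\rho(g)$. Hence
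$$v\ge2g_t-\mathcal A_\rho(g).\tag{A.5}$$
Let $h_u=\nu e^{-|u-t|/\tau}$ and choose $g=(h-\nu e^{-w/\tau})_+$. Up to a negligible term,
$$v\ge\nu-\int_Uh^2(\rho-\alpha)\,du.$$
Using instead the best multiple of a tent of width $\varepsilon^2$ shows that $1/v\prec\varepsilon^{-2}$.

The Brascamp–Lieb inequality [12] states that $\mathrm{Var}\,\Phi\le\mathbb E[\nabla\Phi\cdot(V'')^{-1}\nabla\Phi]$ under a density $e^{-V}$ with $V''>0$. Applying it to polygonal approximations of the path and passing to the limit gives
$$v\le\mathbb E\left[\sup_g\,(2g_t-\mathcal A_r(g))\,\Big|\,D\right].$$
Let $\tilde h_u=\nu\cosh[(w-|u-t|)/\tau]/\sinh(w/\tau)$. This is the Neumann Green function of $-\sigma^{-2}\partial^2+\alpha$ on $U$, and $\tilde h-h$ is negligible. Since $g_t=\int_U(g'\tilde h'/\sigma^2+\alpha g\tilde h)$, completing squares gives
$$2g_t-\mathcal A_r(g)\le\int_U\left(\frac{\tilde h'^2}{\sigma^2}+\frac{\alpha^2\tilde h^2}r\right)=\tilde h_t-\int_U\tilde h^2(r-\alpha)+\int_U\tilde h^2\,\frac{(r-\alpha)^2}r.$$
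The last term is $\prec\varepsilon^4$ by (A.1) and (A.4). The two bounds on $v$ thus agree to $O_\prec(\varepsilon^4)$. Replacing $\rho$ by $e^{s^*}$ costs the same order, by (A.2) and (A.4). This proves the first claim of Theorem 1.

**Linear form of the correction.** Put $x=m-\ln r_t$, $\tau_1=1/(\sigma\sqrt{r_t})$ and $dY=dN/r_t-du$. The equation for $m$ becomes
$$(x-\tau_1^2x'')\,du=dY-(e^{x+c}-1-x)\,du.\tag{A.6}$$
The last bracket is bounded by $\varepsilon^2+|u-t|$ times a single variable $\prec1$. Define
$$k(z)=\tfrac12e^{-|z|},\qquad q(z)=\tfrac1{12}\left(2e^{-2|z|}-e^{-|z|}\right).$$
They satisfy $k-k''=\delta$ and $q-q''=\frac12(\delta-e^{-2|z|})$. Write $q_\tau(u)=\tau^{-1}q((u-t)/\tau)$, and similarly for other profiles.

Expanding Eq. (3) with (A.1) and (A.4) gives
$$\frac{J[f]}\nu=-\frac1{2\tau_1}\int_Ue^{-2|u-t|/\tau_1}(x_u-x_t)\,du+O_\prec(\varepsilon^2).$$
Now integrate (A.6) against $k_{\tau_1}$ and $q_{\tau_1}$. The boundary terms are negligible, because the equation for $m$ gives $\sup_U|x'|\prec\varepsilon^{-4}$. We find
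$$x_t=\int_Uk_{\tau_1}dY+O_\prec(\varepsilon^2),\qquad\frac{J[f]}\nu=\int_Uq_{\tau_1}dY+O_\prec(\varepsilon^2).\tag{A.7}$$
The first relation is a rigorous form of the Kalman approximation of Ref. [3].

Split $dY=(r/r_t-1)\,du+(dN-r\,du)/r_t$. Given $X_t$, the process $(X_{t+\tau_1z}-X_t)/(\sigma\sqrt{\tau_1})$ converges to a two-sided Brownian motion. Given the whole path, the compensated Poisson integral is asymptotically Gaussian. Also $\sigma^2\tau_1=1/(r_t\tau_1)$ is asymptotic to $2\nu$. Hence $J[f]/\nu^{3/2}$ converges to a sum of two independent centered Gaussians, of total variance
$$4\int_0^\infty\left(\int_z^\infty q\right)^2dz+4\int_0^\infty q^2\,dz=\frac1{432}+\frac2{432}=\frac1{144}.$$
This completes the proof of Theorem 1.

**Dependence on the volatility.** Let $\psi=q-k/2$, which has integral $-1/2$. Define
$$F(a,\sigma')=-\ln(2\sqrt a)+\int_U\psi_{\tau'}\,(dN/a-du),\qquad\tau'=1/(\sigma'\sqrt a).$$
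Theorem 1, the bound on $1/v$ and (A.7) give $\ln v=\theta+F(r_t,\sigma)+O_\prec(\varepsilon^2)$.

The Brownian modulus and Doob's inequality on dyadic scales give
$$\sup_{u\in U}\frac{|\int_t^udY|}{(\varepsilon^2+|u-t|)^{3/2}}\prec1.$$
Integration by parts then bounds both $\int\psi_{\tau'}dY$ and its derivative in $\ln\tau'$ by $O_\prec(\varepsilon)$, uniformly over ranges with $(\tau'/\varepsilon^2)^{\pm1}\prec1$. A relative change of order $\varepsilon$ in $\tau'$ therefore changes $F$ by $O_\prec(\varepsilon^2)$.

At fixed $\tau'$, replacing $r_t$ by $a=r_te^b$ changes $F$ by
$$\tfrac12(1-e^{-b}-b)+(e^{-b}-1)\int_U\psi_{\tau'}dY,$$
up to a negligible term. For $a=e^{\ell_t}$ this is again $O_\prec(\varepsilon^2)$. Hence, for each fixed $H$,
$$\sup_{|\ln(\sigma'/\sigma)|\le H\varepsilon}\left|\ln v-\theta-F(e^{\ell_t},\sigma')\right|\prec\varepsilon^2.\tag{A.8}$$

The quantity $F(e^{\ell_t},\sigma_0)$ is a statistic. The correspondence $\ln\hat v=\hat\theta+F(e^{\ell_t},\sigma_0)$ thus shows that the two problems in Theorem 3(a) have the same limiting risk.

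## Appendix B: The lower bound

Fix $T_0<T_*$ and $K>0$. Fill $[0,T_0]$ with as many consecutive blocks of length $K\varepsilon^2$ as fit. As in Refs. [4,6], we give the estimator extra data: the values $\mathcal X$ of $X$ at the block endpoints.

The score of $\mathcal O=(\mathcal X,D)$ with respect to $\theta$ splits as
$$S=S_{\mathcal X}+\sum_kS_k+S_{\rm end}.$$
Here $S_k$ is the conditional score of the spikes in block $k$, and $S_{\rm end}$ is that of all later spikes. Each Gaussian increment carries information $2+\sigma^2K\varepsilon^2$, and Theorem 2 applies conditionally to the later spikes. So
$$\varepsilon^2\,\mathbb ES_{\mathcal X}^2\le\frac{2T_0}K+o(1),\qquad\varepsilon^2\,\mathbb ES_{\rm end}^2\le3\sigma\int_{T_0}^{T_*}e^{-\sigma^2u/8}du+o(1).\tag{B.1}$$

**One block.** Measure time within the block by $z\in[0,K]$. The intensity is $\varepsilon^{-2}a\,e^{\varepsilon(\xi z+\sigma b_z)}$, where $a$ is $e^X$ at the start of the block. Both $a$ and $\xi$ are determined by $\mathcal X$, and $a^{\pm1}$ and $\xi$ have bounded moments. The process $b$ is an independent standard Brownian bridge:
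$$b=\sum_{j\ge1}\sqrt{\lambda_j}\,\beta_j\varphi_j,\qquad\lambda_j=\left(\frac K{\pi j}\right)^2,\qquad\varphi_j=\sqrt{\frac2K}\sin\frac{\pi jz}K,$$
with independent standard Gaussians $\beta_j$.

Let $M$ be $N$ minus its intensity. Put $\kappa_j=a\sigma^2\lambda_j$ and $e_j=\varepsilon a^{-1/2}\int\varphi_j\,dM$. The law of $b$ does not involve $\theta$, so differentiating the likelihood gives
$$S_k=\mathbb E\left[\varepsilon\sigma\int b\,dM\,\Big|\,\mathcal O\right]=\sum_j\mathbb E[\sqrt{\kappa_j}\,\beta_je_j\mid\mathcal O].$$
Given $\mathcal X$, the $S_k$ are independent and centered. By the Poisson isometry, the modes $j>n$ contribute a mean square at most $C\sum_{j>n}\lambda_j$.

Fix $n$. Below, $O(\varepsilon)$ holds in every $L^p$, uniformly in $k$. The variable
$$y_j=\varepsilon a^{-1/2}\int\varphi_j\,(dN-\varepsilon^{-2}ae^{\varepsilon\xi z}dz)=e_j+\sqrt{\kappa_j}\,\beta_j+O(\varepsilon)$$
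is a function of $\mathcal O$. The derivative of the log-likelihood in $\beta_j$ is $\sqrt{\kappa_j}\,e_j$. Gaussian integration by parts therefore gives
$$\mathbb E[\beta_j\mid\mathcal O]=\mathbb E[\sqrt{\kappa_j}\,e_j\mid\mathcal O],\qquad\mathbb E[\beta_j^2-1\mid\mathcal O]=\mathbb E[\sqrt{\kappa_j}\,\beta_je_j\mid\mathcal O].$$
Substituting $e_j=y_j-\sqrt{\kappa_j}\beta_j+O(\varepsilon)$ and solving these two equations yields
$$\mathbb E[\sqrt{\kappa_j}\,\beta_je_j\mid\mathcal O]=\frac{\kappa_j}{1+\kappa_j}\left(\frac{y_j^2}{1+\kappa_j}-1\right)+O(\varepsilon).\tag{B.2}$$

Given the path, the $e_j$ have covariance $\delta_{ij}+O(\varepsilon)$, and their cumulants of order $l\ge3$ are $O(\varepsilon^{l-2})$. Given $\mathcal X$, the moments of the $y_j$ are thus those of independent centered Gaussians of variances $1+\kappa_j$, up to $O(\varepsilon)$. To the same accuracy, the sum of (B.2) over $j\le n$ has conditional mean square
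$$2\sum_{j\le n}\left(\frac{\kappa_j}{1+\kappa_j}\right)^2\le2\int_0^\infty\frac{dx}{[1+\pi^2x^2/(a\sigma^2K^2)]^2}=\frac{\sigma K\sqrt a}2.\tag{B.3}$$
Let $\varepsilon\to0$ and then $n\to\infty$. Uniformly for $|\theta-\theta_0|\le H\varepsilon$, we obtain
$$\varepsilon^2\,\mathbb E\left[\Big(\sum_kS_k\Big)^2\,\Big|\,\mathcal X\right]\le\hat\Gamma+o_{L^1}(1),\qquad\hat\Gamma\equiv\frac{\sigma_0}2\sum_kK\varepsilon^2\sqrt{a_k}.\tag{B.4}$$
The Riemann sum $\hat\Gamma$ converges in law to $\Gamma_0$, the integral (5) stopped at $T_0$.

**Random information.** The ordinary van Trees inequality would give $1/\mathbb E\Gamma$, which is too small. We use a data-dependent weight, a device from Ref. [13].

Draw $\theta=\theta_0+\varepsilon h$, where $h$ has density $\varpi(h)=H^{-1}\cos^2(\pi h/2H)$ on $[-H,H]$. This density has Fisher information $\pi^2/H^2$. Clip $\hat\theta$ to the range of $\theta$, which can only reduce its error.

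For $\gamma>0$ set $\Omega=1/(\gamma+\hat\Gamma)$, a bounded function of $\mathcal X$ alone. Integration by parts in $\theta$ gives
$$\mathbb E\left[\frac{\hat\theta-\theta}\varepsilon\,\Omega\left(\varepsilon S+\frac{\varpi'}\varpi\right)\right]=\mathbb E\,\Omega.$$
Apply the Cauchy–Schwarz and triangle inequalities, with (B.1), (B.4) and $\Omega^2\hat\Gamma\le\Omega$. Writing $\bar\Omega=\mathbb E(\gamma+\Gamma_0)^{-1}$, we get
$$\liminf_{\varepsilon\to0}\frac{\|\hat\theta-\theta\|_{L^2}}\varepsilon\ge\frac{\bar\Omega}{\sqrt{\bar\Omega}+\gamma^{-1}\left[\sqrt{2T_0/K}+\left(3\sigma_0\int_{T_0}^{T_*}e^{-\sigma_0^2u/8}du\right)^{1/2}+\pi/H\right]}.$$
Let $K,H\to\infty$, then $T_0\uparrow T_*$, and finally $\gamma\downarrow0$. The right side tends to $(\mathbb E[1/\Gamma])^{1/2}$. The maximal risk dominates the average risk, so the lower bound in Eq. (6) follows.

## Appendix C: An estimator attaining the bound

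We adapt the local Fourier method of Ref. [5], using factorial moments to remove the Poisson bias. Keep the blocks of Appendix B, with counts $N_k$. For $1\le j\le n$ let $\chi_j=\sqrt{2/K}\cos(\pi jz/K)$. On block $k$ define
$$A_{kj}=\varepsilon^2\left[\Big(\int\chi_j\,dN\Big)^2-\int\chi_j^2\,dN\right],\qquad B_k=\frac{\varepsilon^4N_k(N_k-1)}{K^2}.$$

Let $\mathbb E_k$ condition on the path and spikes before the block. The product of the intensities at $z$ and $z'$ has conditional mean $\varepsilon^{-4}a^2e^{\varepsilon^2\sigma^2\min(z,z')}$. Moreover,
$$\int\chi_j=0,\qquad \iint\chi_i(z)\chi_j(z')\min(z,z')\,dz\,dz'=\lambda_j\delta_{ij}.$$
It follows that $R_{kj}=A_{kj}-\sigma^2\lambda_jB_k$ satisfies $\mathbb E_kR_{kj}=O(\varepsilon^2)$.

The cumulant argument of Appendix B applies again. Up to $O(\varepsilon)$, the variables $\varepsilon\int\chi_j\,dN$ have the conditional moments of independent centered Gaussians of variances $a(1+\kappa_j)$. Their joint moments with the normalized block increment $\Delta W/\varepsilon$ are also those of a centered Gaussian vector. In addition, $\varepsilon^2\int\chi_j^2\,dN=a+O(\varepsilon)$ and $B_k=a^2+O(\varepsilon)$. Hence the $R_{kj}$ have bounded moments, and
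$$\mathbb E_kR_{ki}R_{kj}=2a^2(1+\kappa_j)^2\delta_{ij}+O(\varepsilon),\qquad\mathbb E_k[R_{kj}\,\Delta W/\varepsilon]=O(\varepsilon).\tag{C.1}$$

Fix $0<T_1<T_0$. Over the blocks in $[0,T_1]$, the ratio $\tilde\sigma^2=\sum A_{k1}/\sum\lambda_1B_k$ is consistent, by the martingale $L^2$ bound on $\sum R_{k1}$. Over the blocks in $[T_1,T_0]$ set
$$\hat\sigma^2=\frac{\sum\omega_{kj}A_{kj}}{\sum\omega_{kj}\lambda_jB_k},\qquad\omega_{kj}=\frac{\lambda_j}{(1+\tilde\sigma^2\lambda_j\varepsilon^2N_{k-1}/K)^2}.$$
Either ratio is replaced by 1 if it is undefined or nonpositive. The weights are bounded and predictable, and differ from $\lambda_j/(1+\kappa_j)^2$ by $o(1)$ in probability.

Let $\sigma\to\sigma_0$. With $\kappa_j=e^x\sigma_0^2\lambda_j$, define
$$\iota(x)=\frac2K\sum_{j\le n}\left(\frac{\kappa_j}{1+\kappa_j}\right)^2,\qquad\Gamma'=\int_{T_1}^{T_0}\iota(X_u)\,du.$$
The partial sums of $\varepsilon\sum\omega_{kj}R_{kj}$ form a martingale up to a drift $O(\varepsilon)$. The fourth moments of its jumps sum to $O(\varepsilon^2)$. By (C.1), its bracket is $\sigma_0^{-4}\int\iota(X)\,du+o(1)$, and its bracket with $W$ tends to zero.

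We use the diffusion approximation theorem [14, Ch. 7, Thm. 4.1]. It gives convergence in law when the maximal jumps vanish in mean square and the drifts and brackets approach those of a well-posed diffusion with continuous coefficients. The sum therefore converges, jointly with $X$, to $\sigma_0^{-2}\int\sqrt{\iota(X)}\,dW^\perp$, with $W^\perp$ an independent Brownian motion.

The denominator satisfies $\varepsilon^2\sum\omega_{kj}\lambda_jB_k=\sigma_0^{-4}\Gamma'/2+o(1)$ in probability. So $\hat\theta=\ln\hat\sigma$ obeys
$$(\hat\theta-\theta)/\varepsilon\ \Rightarrow\ Z/\sqrt{\Gamma'}.$$
This holds along every convergent sequence of volatilities, hence locally uniformly in $\sigma$.

Let $n\to\infty$, $K\to\infty$, $T_1\downarrow0$ and $T_0\uparrow T_*$ in turn. The sum in (B.3) is a Riemann sum, so $\Gamma'\to\Gamma$. Letting these parameters vary slowly enough with $\varepsilon$ gives one estimator with limit $Z/\sqrt\Gamma$, locally uniformly in $\sigma$.

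By (A.8), the choice $\hat v=\exp[\hat\theta+F(e^{\ell_t},\hat\sigma)]$ proves Theorem 3(b). For the upper bound in (a), clip $\hat\theta$ to $[\theta_0-H\varepsilon,\theta_0+H\varepsilon]$. The scaled loss is then at most $\min\{(\hat\theta-\theta)^2/\varepsilon^2,4H^2\}$. Its limiting mean is at most $\mathbb E[Z^2/\Gamma]=\mathbb E[1/\Gamma]$.

## Appendix D: Absolutely continuous priors

By Hölder's inequality, every $\prec$ bound also holds under $Q$. The derivation of (A.1) and (A.2) applies to the $Q$ posterior as well, with $T_0=1$. Orders in this appendix are in $Q$-probability.

**Proof of Theorem 4(a).** Let $\mu$ and $\mu^Q$ be the two posteriors. Then $d\mu^Q/d\mu=L/L_D$, where $L_D=\mathbb E[L\mid D]$.

We have $\|L_D-L\|_{L^p}\to0$. For bounded $L$ that are Lipschitz in the supremum norm, this follows from $\sup|s-m|\prec\varepsilon$. Such functionals are dense in $L^p$, and conditional expectation is a contraction. Consequently
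$$\mathbb E_Q\,\mathrm{KL}(\mu^Q\|\mu)=\mathbb E[L\ln L]-\mathbb E[L_D\ln L_D]\to0.\tag{D.1}$$

Put $\lambda=e^{\inf m-1}$, so that $1/\lambda=O(\varepsilon^4)$. Condition both posteriors on the convex set $\mathcal C=\{\inf s\ge\ln\lambda\}$. By (A.1), the discarded masses and the changes in means and variances are smaller than every power of $\varepsilon$. By the chain rule, the relative entropy grows by at most the factor $1/\mu^Q(\mathcal C)$.

The function $e^s-\lambda s^2/2$ is convex for $s\ge\ln\lambda$. The conditioned $\mu$ is therefore a Gaussian measure of precision $-\sigma^{-2}\partial^2+\lambda$, multiplied by a log-concave function. By Brascamp–Lieb, its pointwise variances are at most the Gaussian ones, which are at most $\sigma/\sqrt\lambda$. Thus $\int v_t\,dt=O(\varepsilon^2)$.

Talagrand's inequality, as extended in Ref. [15], states that $\mathcal W_2^2\le2\,\mathrm{KL}/\lambda$ relative to a $\lambda$-strongly log-concave measure, where $\mathcal W_2$ is the quadratic Wasserstein distance. By Prékopa's theorem it applies to the projections of our measure on finitely many Gaussian eigenmodes. It passes to $L^2[0,1]$, since projection decreases relative entropy and the projected distances converge.

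Any coupling of two real variables has a mean square difference at least the squared difference of their means plus that of their standard deviations. With (D.1), this gives
$$\int_0^1\left[(m_t^Q-m_t)^2+\Big(\sqrt{v_t^Q}-\sqrt{v_t}\Big)^2\right]dt=o(\varepsilon^4).$$
Equation (8) follows by Cauchy–Schwarz.

**Proof of Theorem 4(b).** Let $\phi_{jk}$, for $0\le k<2^j$, be the orthonormal Haar functions. Under the prior (1), the coefficients $\int\phi_{jk}\,dW$ are independent standard Gaussians. Define $Q$ by giving them variance $1/(1-\delta_j)$ and leaving $W_1$ unchanged.

Set $\varepsilon_j=2^{-j/2}$ and $d_j=\max\{\Delta(\varepsilon_j),\varepsilon_j\}^{1/2}$. Choose an infinite set of levels on which $d_j\le1/4$ and $\sum d_j^2<\infty$. Take $\delta_j=d_j\varepsilon_j$ on that set, and $\delta_j=0$ elsewhere. Then $\sum2^j\delta_j^2<\infty$, so the priors are equivalent by Kakutani's criterion. Also
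$$\mathbb EL^2=\prod_j\left[\frac{1-\delta_j}{\sqrt{1-2\delta_j}}\right]^{2^j}<\infty.$$

Under $Q$, with $\rho^Q=\mathbb E_Q[r\mid D]$, the bound (A.5) becomes
$$v_t^Q\ge2g_t-\mathcal A_{\rho^Q}(g)+\sigma^{-2}\sum_{i,k}\delta_i\Big(\int g'\phi_{ik}\Big)^2.$$
Take $\varepsilon=\varepsilon_j$ at a chosen level, $t\in[\frac14,\frac34]$ and $w=\frac1{10}$. Use the function $g=(h-\nu e^{-w/\tau})_+$ of Appendix A, for which (A.5) is an equality up to $O_\prec(\varepsilon^4)$. For any $k$,
$$v_t^Q-v_t\ge\sigma^{-2}\delta_j\Big(\int g'\phi_{jk}\Big)^2-\int g^2(\rho^Q-\rho)-O_\prec(\varepsilon^4).\tag{D.2}$$

Choose the dyadic interval of length $\varepsilon^2$ that begins at some $u_0\in[t,t+\varepsilon^2)$. Then
$$\Big|\int g'\phi_{jk}\Big|=\frac\nu\varepsilon\,e^{-(u_0-t)/\tau}\left(1-e^{-\varepsilon^2/(2\tau)}\right)^2.$$
The quantities $(\varepsilon^4\alpha)^{\pm1}$ are bounded in probability, uniformly in $t$. The first term of (D.2) is thus at least $d_j\varepsilon^3$ times a factor bounded away from zero in probability.

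Equations (8) and (A.2) give $\int|\rho^Q-\rho|\,du=O(\varepsilon^{-2-\eta})$. Also $\sup_u\int g_u^2\,dt=O(\varepsilon^6)$, where the integral is over the center $t$ of $g$. The other terms of (D.2) therefore integrate over $t$ to $O(\varepsilon^{4-\eta})$. This is $o(d_j\varepsilon^3)$, because $d_j\ge\varepsilon^{1/2}$. Finally $d_j/\Delta(\varepsilon_j)\to\infty$, which proves the claim. ∎
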